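# Transporting Causal Effects under Covariate Mismatch: Exact Minimax Rates for Unequal Samples and a Sharp Third-Order Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study used to estimate a causal effect often records more covariates than are available in the target population, and the two samples may differ greatly in size. The transported effect is then a nested regression functional. We study it under Hölder conditions on all four nuisance functions, with known regression designs. We find its minimax rate for arbitrary source and target sample sizes. The bounds match without logarithmic factors, except on one hypersurface of smoothness indices. The rate contains a third-order term that belongs to neither the confounding adjustment nor the population adjustment. This term can increase polynomially the source sample size needed for a parametric rate in the target sample. In a regime where it dominates, we also find the exact asymptotic constant of the minimax error quantile and construct an estimator attaining it.

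## 1 Introduction

Causal effects are usually estimated in one population and applied in another. When effect modifiers are distributed differently in the two, the estimate must be adjusted for that difference as well as for confounding (Dahabreh et al., 2020). The two adjustments often use different data. For example, a large health database may record many confounders $X$, while a small survey of the target population records only a subset $V$.

Zeng, Kennedy, Bodnar and Naimi (2023) identified the target effect in this setting and gave doubly robust estimators that are efficient under two product-rate conditions. For $V=X$, they also proved a minimax lower bound (their Theorem 6) and proposed quadratic estimators. They left minimax theory for $V\ne X$ open, noting that the functional is then cubic.

The case $V=X$ belongs to the theory of Robins et al. (2008, 2009, 2017), with further estimators due to Liu et al. (2017), Newey and Robins (2018) and McClean et al. (2024). Robins et al. (2008) also derived higher-order influence functions for two-occasion missing data. Below the parametric rate, this literature concerns the order of the risk in a single sample size. For a quadratic functional in white noise, Donoho and Nussbaum (1990) found the best constant among quadratic estimators.

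Here we treat $V\ne X$ with $n$ source and $m$ target observations, and make three contributions.

1. We determine the minimax rate with no restriction on $m/n$.
2. We find how large the source sample must be for the rate $m^{-1/2}$. It is not enough that each adjustment attains this rate separately.
3. We obtain a sharp efficiency bound, including its constant, in a regime governed by the third-order term.

Section 2 describes the model. Section 3 gives the lower bound, and Section 4 a matching estimator. Section 5 gives the sharp constant, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data Structure

We observe $n$ independent copies of $(X,A,Y)$ from the source. The treatment $A$ and outcome $Y$ are binary, and $X=(V,W)\in[0,1]^q\times[0,1]^{d-q}$ with $1\le q<d$. Independently, we observe $m$ copies of $V$ from the target. Let $p$ be the source density of $X$ and $\omega$ the target density of $V$. Put
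$$\pi(x)=\mathbb P(A=1\mid X=x),\quad \mu(x)=\mathbb E(Y\mid X=x,A=1),\quad \tau(v)=\mathbb E\{\mu(X)\mid V=v\},$$
all in the source population.

### 2.2 Effects of Interest

Under Assumptions 1–5 of Zeng et al. (2023), the means of the potential outcome $Y^1$ in the target and in the pooled population are
$$\theta=\int\omega\tau,\qquad \psi=\frac{n}{n+m}\,\mathbb E_{\rm source}\,\tau(V)+\frac{m}{n+m}\,\theta .$$
These are the transportation and generalization functionals.

### 2.3 Nuisance Functions & Other Notation

Let $\lfloor\rho\rfloor$ be the largest integer strictly below $\rho$, and define
$$[F]_\rho=\max_{|j|=\lfloor\rho\rfloor}\ \sup_{x\ne x'}\frac{|D^jF(x)-D^jF(x')|}{|x-x'|^{\rho-\lfloor\rho\rfloor}}.$$
The minimax classes of Zeng et al. fix the design density of the outcome regression. Our functional contains two regressions, and we fix both designs:
$$p(x)\pi(x)=\tfrac12,\qquad \int p(v,w)\,dw=1. \tag{1}$$
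Thus $2p$ is the inverse propensity score, $\omega$ is the density ratio of $V$, and $\tau=\int p\mu\,dw$.

Fix $c_0\in(0,1/2)$ and positive radii. The model $\mathcal P$ consists of the laws satisfying (1), the bounds $c_0\le\pi,\mu\le1-c_0$ and $c_0\le\omega\le1/c_0$, and
$$[p]_\alpha\le L_p,\qquad[\mu]_\beta\le L_\mu,\qquad[\omega]_\gamma\le L_\omega,\qquad[\tau]_\delta\le L_\tau .$$
Lower derivatives are then bounded by interpolation. Write
$$a=\alpha\wedge\beta,\qquad b=\alpha\vee\beta,\qquad s=\alpha+\beta,\qquad \bar s=s+\gamma .$$
Since $\tau$ is automatically $a$-smooth, we take $\delta\ge a$. The minimax risk is
$$R=\inf_{\hat\theta}\sup_{\mathcal P}\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}.$$
Estimators may be randomized, $n\wedge m$ is sufficiently large, and $\|\cdot\|$ is the Lebesgue $L_2$ norm. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $m$ or the law.

## 3 Minimax Lower Bounds

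The third-order term depends on the effective dimension
$$D=\max_{0\le t\le1/(\gamma+\delta)}\{qt+d\,y(t)\},\qquad y(t)=\min\Big\{\frac{1-\gamma t}{s},\frac{1-(\gamma+a)t}{b}\Big\}. \tag{2}$$
The objective is concave and piecewise linear, with its kink at $t=1/\bar s$. Therefore
$$D=\begin{cases}d/s,& q/\gamma\le d/s,\\[3pt] \dfrac{q+d\delta/s}{\gamma+\delta},& q/\gamma>d/s,\ \delta\ge s,\\[8pt] \max\Big\{\dfrac{q+d}{\bar s},\dfrac{q+d(\delta-a)/b}{\gamma+\delta}\Big\},& q/\gamma>d/s,\ \delta<s.\end{cases}$$
Define
$$\varepsilon_1=(n^2)^{-\frac1{2+d/s}},\qquad \varepsilon_2=(nm)^{-\frac1{2+q/(\gamma+\delta)}},\qquad \varepsilon_3=(n^2m)^{-\frac1{2+D}},$$
and let $\varepsilon_*=\max\{n^{-1/2},m^{-1/2},\varepsilon_1,\varepsilon_2,\varepsilon_3\}$.

**Theorem 1.** *For all $\alpha,\beta,\gamma>0$ and $\delta\ge a$, we have $R\gtrsim\varepsilon_*$.*

The term $\varepsilon_1$ is the cost of adjusting for confounding, and is the nonparametric rate in Theorem 6 of Zeng et al. The term $\varepsilon_2$ is the cost of adjusting for the difference between populations. The term $\varepsilon_3$ comes from perturbing $\omega$, $p$ and $\mu$ together. Under those perturbations, the sign of the change in $\theta$ can be learned only by combining target, treated and control observations.

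## 4 Higher-Order Estimation

Put $g=\mu-1/2$, so that $\theta=1/2+T(\omega,p,g)$ with $T(\omega,p,g)=\int\omega pg$. We approximate $T$ by a trilinear form that can be estimated without bias.

Let $n'=n-n^{2/3}$ and $m'=m-m^{2/3}$. Use independent Poisson numbers of source and target observations with these means. If either number exceeds the available sample, report $1/2$. Otherwise form
$$\zeta_1=\frac1{m'}\sum_j\delta_{V_j},\qquad \zeta_2=\frac{dx}2+\frac1{n'}\sum_i(1-A_i)\delta_{X_i},\qquad \zeta_3=\frac1{n'}\sum_iA_i(2Y_i-1)\delta_{X_i},$$
where the first sum is over the target. Under Poisson sampling these measures are independent, with mean densities $\omega$, $p$ and $g$.

Fix an integer $\ell\ge\max(\alpha,\beta,\gamma,\delta)$. For $k\ge1$, let $\Pi_k$ be the $L_2$ projection onto piecewise polynomials of degree at most $\ell$ on dyadic cubes of side $2^{-k}$, in the relevant dimension. Put $\Pi_0=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

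Given an accuracy $\varepsilon\in(0,1/2]$, let $E=\log_2(1/\varepsilon)$ and $J=\lceil E/(\gamma+\delta)\rceil$. Let $e_j$ be the distance from $j$ to $\{0,E/\bar s,E/(\gamma+\delta)\}$. Let $k_j$ be the smallest $k\ge1$ with
$$2^{-\gamma j-a(j\vee k)-bk}\le\varepsilon(1+e_j)^{-2}. \tag{3}$$
Define
$$B_\varepsilon=\sum_{j=1}^JB_j,\qquad B_j(\omega,p,g)=\int\Delta_j\omega\,\{p\,\Pi_{k_j}g+g\,\Pi_{k_j}p-\Pi_{k_j}p\,\Pi_{k_j}g\}.$$
This form has a bounded kernel, so it can be applied to measures. The estimator $\hat\theta_\varepsilon$ is $1/2+B_\varepsilon(\zeta_1,\zeta_2,\zeta_3)$, clipped to $[0,1]$.

The expression in braces leaves a product of two residuals, as in Newey and Robins (2018). Using several resolutions in a cubic statistic follows Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

**Theorem 2.** *Let $\Lambda=1$ if the maximizer in (2) is unique, and otherwise let $\Lambda=E^C$ for a suitable constant $C$. Then*
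$$\sup_{\mathcal P}\mathbb E(\hat\theta_\varepsilon-\theta)^2\lesssim\varepsilon^2+\frac1n+\frac1m+\frac{\varepsilon^{-d/s}}{n^2}+\frac{\varepsilon^{-q/(\gamma+\delta)}}{nm}+\frac{\Lambda\varepsilon^{-D}}{n^2m}. \tag{4}$$
*Consequently $R\asymp\varepsilon_*$, unless*
$$a<\delta<s\quad\text{and}\quad qb=d(\gamma+a). \tag{5}$$
*In case (5), $\varepsilon_*\lesssim R\lesssim\varepsilon_*\log^C(1/\varepsilon_*)$.*

**Corollary 1.** *Suppose (5) does not hold.*

*(i) $R\asymp m^{-1/2}$ if and only if*
$$n\gtrsim m^{\max\left\{1,\ \frac12+\frac d{4s},\ \frac q{2(\gamma+\delta)},\ \frac D4\right\}}.$$

*(ii) The minimax rate for $\psi$ is $n^{-1/2}+\varepsilon_1+\frac m{n+m}\varepsilon_*$.*

Since $D\le d/s+q/(\gamma+\delta)$, the last condition in (i) follows from the others when $n\asymp m$. With unequal samples it need not. For example, take
$$d=12,\quad q=6,\quad\alpha=\beta=\tfrac12,\quad\gamma=\tfrac1{10},\quad\delta=\tfrac9{10}. \tag{6}$$
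The two adjustments separately require $n\gtrsim m^{7/2}$, whereas transportation requires $n\gtrsim m^{45/11}$.

## 5 Efficiency Theory in the Third-Order Regime

When $\varepsilon_3$ dominates, the variance of the efficient influence function no longer describes the attainable accuracy. We now find its replacement.

**Assumption 1.** The indices $\alpha,\beta,\gamma$ are not integers, $\delta<s$, and $qb<d(\gamma+a)$. Moreover, $n,m\to\infty$ with $\max\{n^{-1/2},m^{-1/2},\varepsilon_1,\varepsilon_2\}=o(\varepsilon_3)$.

This holds, for instance, in (6) with $n=m^3$. It forces $q/\gamma>d/s$, so (2) has the unique maximizer $1/\bar s$ and $D=(d+q)/\bar s$. Put
$$r=\frac2{2+D}=\frac{2\bar s}{2\bar s+d+q}.$$
Since $\varepsilon_3^{-2-D}=n^2m\ge\varepsilon_3^{-6}$ eventually, we have $r\le1/3$.

Call a function *$\rho$-admissible* if it vanishes outside the unit cube, has $[F]_\rho\le1$ on the whole space, and satisfies
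$$|D^jF(x)|\le\tfrac12\operatorname{dist}(x,\text{boundary of the cube})^{\rho-\lfloor\rho\rfloor}\qquad\text{for }|j|=\lfloor\rho\rfloor.$$
Let $\mathcal G$ be the convex hull of the products $U(v)F(x)G(x')$, where $U$, $F$ and $G$ are respectively $\gamma$-, $\alpha$- and $\beta$-admissible. Define
$$\operatorname{tr}\Gamma=\int\Gamma\{v,(v,w),(v,w)\}\,dv\,dw,\qquad \kappa=\sup_{0\ne\Gamma\in\mathcal G}\frac{\operatorname{tr}\Gamma}{\|\Gamma\|^r}.$$
The number $\kappa$ depends only on $(\alpha,\beta,\gamma,d,q)$. With $L=L_\omega L_pL_\mu$, set
$$\mathcal E_z=\kappa L^{1-r}\Big(\frac z{2n\sqrt m}\Big)^r,\qquad z>0 .$$
Let $\Phi$ be the standard normal distribution function. The minimax error quantile $R_z$ is the infimum of all $t$ for which some estimator satisfies
$$\sup_{\mathcal P}\max\{\mathbb P(\hat\theta-\theta>t),\ \mathbb P(\hat\theta-\theta<-t)\}\le\Phi(-z).$$

**Theorem 3.** *Under Assumption 1, $0<\kappa<\infty$, and the following hold for every $z>0$.*

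*(i) $R_z/\mathcal E_z\to1$.*

*(ii) There is an interval of half-length $(1+o(1))\mathcal E_z$ whose noncoverage probability is at most $\Phi(-z)+\Phi(-5z)+o(1)$, uniformly over $\mathcal P$.*

*(iii) The root mean squared minimax risk satisfies*
$$\sqrt{0.8}-o(1)\le\frac R{\{r^r(1-r)^{1-r}\}^{1/2}\,\mathcal E_1}\le1+o(1).$$

Take $\Phi(-z)=0.05$. By (i), no uniformly valid fixed-length 95% interval can have half-length asymptotically below $\mathcal E_z$. By (ii), this length is attained with an asymptotic coverage shortfall below $10^{-15}$.

The proof treats the cubic functional as a linear functional of a tensor. This extends the linearization of Donoho and Nussbaum (1990), and uses the duality of Donoho (1994) and the scaling idea of Donoho and Low (1992). The main work is to reduce the sampling model to the tensor problem without losing a constant in either direction.

## 6 Discussion

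Transportation under covariate mismatch can be harder than either of its two adjustments, and the difference matters for sample size planning. As in the minimax classes of Zeng et al., we took the designs as known. The lower bounds therefore apply to every larger model, but the upper bounds use (1).

Three questions remain open here: the logarithmic factor in case (5), the constants at the other maximizers of (2), and the exact constant for squared loss, which Theorem 3 determines only within a factor $1.12$ on the root scale. Our estimators also use the smoothness indices, and $\kappa$ is characterized variationally rather than in closed form.

# Appendix

## A Background

### A.1 Poisson Sampling

A Poisson variable with mean $n\pm n^{2/3}$ falls on the other side of $n$ with probability $O(e^{-cn^{1/3}})$, and likewise for $m$. We may therefore prove lower bounds with the larger Poisson means and upper bounds with the smaller ones. We write $n,m$ for these means, which changes constants by a factor $1+o(1)$. Target, control and treated observations are then independent Poisson processes.

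For an intensity $\nu$, the likelihood ratios of $(1+e)\nu$ and $(1+e')\nu$ with respect to $\nu$ have inner product $\exp\int ee'\,d\nu$. The squared Hellinger distance $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ between Poisson processes is at most that between their intensities.

Our lower bounds perturb the base law $(\omega,p,\mu)=(1,1,1/2)$ to $(1+u,1+f,1/2+g)$. The relative changes of the three intensities are $u$, $2f$ and $2(2Y-1)g$. Their squared norms under the base intensities are
$$m\|u\|^2,\qquad2n\|f\|^2,\qquad2n\|g\|^2. \tag{7}$$
If $\int u=0$ and $\int f\,dw=\int g\,dw=0$, then (1) holds and
$$\tau=\tfrac12+\int fg\,dw,\qquad\theta=\tfrac12+\int(1+u)fg. \tag{8}$$

### A.2 A Bound on Mixtures

The following is a version of the information-percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

**Lemma 1.** *Consider finitely many independent uniform signs, including $\sigma$. Given the signs, let the observations $Z_e$ be independent. Suppose the law of $Z_e$ depends only on a product $s_e$ of signs, and that its two possible laws have $d_H^2\le x_e$. Declare each $e$ open independently with probability $x_e\wedge1$. Then*
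$$d_H^2(Z\mid\sigma=1,\ Z\mid\sigma=-1)\le2\,\mathbb P(\sigma\text{ is identically a product of open }s_e).$$

*Proof.* If $P_\pm$ are the two densities of $Z$, then
$$\operatorname{Var}\mathbb E(\sigma\mid Z)=\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\ge \frac{d_H^2}2.$$
Fix $e$ and condition on the other observations. The conditional mean of $\sigma$ given $s_e$ is affine in $s_e$. Let $t$ be the conditional probability of $s_e=1$, and let $p_\pm$ be the densities of $Z_e$. Then
$$\frac{\operatorname{Var}\mathbb E(s_e\mid Z_e)}{\operatorname{Var}s_e}=t(1-t)\int\frac{(p_+-p_-)^2}{tp_++(1-t)p_-}\le x_e\wedge1,$$
because $t(1-t)(\sqrt{p_+}+\sqrt{p_-})^2\le tp_++(1-t)p_-$.

An observation that reveals $s_e$ with probability $x_e\wedge1$, and otherwise reveals nothing, attains this bound. Substituting it for $Z_e$ therefore cannot decrease $\operatorname{Var}\mathbb E(\sigma\mid Z)$. After all substitutions, $\mathbb E(\sigma\mid Z)$ is zero unless $\sigma$ is a product of revealed signs. ∎

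### A.3 A Filter That Nearly Preserves Hölder Constants

The *orthants* of $[0,1]^k$ are its dyadic cubes of side $1/2$. Choose $\Psi\in C_c^\infty((0,1)^k)$ with integral one and vanishing moments of orders $1,\dots,\ell$. Let $O_x$ be the diagonal matrix whose $i$th entry is $1$ if $x_i<1/2$ and $-1$ otherwise. For $2^{2N}h_0\le1/2$, define
$$M_tF(x)=\int\Psi(y)F(x+tO_xy)\,dy,\qquad M=\frac1N\sum_{i=N+1}^{2N}M_{2^ih_0},\qquad H=I-M .$$

**Lemma 2.** *The following hold, with $C$ independent of $N$ and $h_0$.*

*(i) $M$ and $H$ have $L_2$ operator norm at most $C$. If $e$ is supported in a ball of radius $C_1h_0$, then $\|M^*e\|\le C(C_12^{-N})^{k/2}\|e\|$.*

*(ii) If $e$ is supported in one orthant, then $\|H^*e\|\le(1+C/N)\|e\|$.*

*(iii) If $\rho\le\ell$ is not an integer and $[F]_\rho\le1$, then on each orthant $[HF]_\rho\le1+C/N$, and $|D^jHF|\le C_Nh_0^{\rho-|j|}$ for $|j|\le\lfloor\rho\rfloor$.*

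*Proof.* The rows and columns of the kernel of $M$ have bounded $L_1$ norms, and its rows have $L_2$ norm at most $C(2^Nh_0)^{-k/2}$. Schur's test and Minkowski's inequality give (i).

On an orthant, $M_t$ is a convolution. Its Fourier multiplier is $1+O(t|\xi|)$ for $t|\xi|\le1$, and $O(1/(t|\xi|))$ otherwise. Summing over dyadic $t$ shows that the multiplier of $H$ is within $C/N$ of $[0,1]$. This gives (ii).

The derivative bounds in (iii) follow from Taylor's theorem. For the seminorm, let $F_1$ be a derivative of order $\lfloor\rho\rfloor$, let $\rho'=\rho-\lfloor\rho\rfloor\in(0,1)$, and take two points at distance $t_0$. We have
$$|(I-M_t)F_1|\le Ct^{\rho'},\qquad|\nabla M_tF_1|\le Ct^{\rho'-1}.$$
Use the first bound for $t\le t_0$ and the second for $t>t_0$, and sum the two geometric series. The increment of $HF_1$ is then a number in $[0,1]$ times the increment of $F_1$, plus $O(t_0^{\rho'}/N)$. ∎

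## B Proof of Theorem 1

Choose $U\in C_c^\infty((0,1)^q)$ and $\chi\in C_c^\infty((0,1)^{d-q})$, each with mean zero and norm one. Write $U_j$ and $\chi_i$ for their copies, of unchanged height, on the cubes of a dyadic grid.

We need one more family of bumps. Choose $\varphi\in C_c^\infty((-1,1)^q)$ with $\sum_{z\in\mathbb Z^q}\varphi^2(\cdot-z)=1$. Choose $2^q$ functions $\chi^{(e)}$, $e\in\{0,1\}^q$, with the properties of $\chi$ and disjoint supports. At scale $h$, put
$$\varphi_i(v,w)=\varphi(v/h-z)\,\chi^{(z\bmod2)}(w/h-z'),\qquad i=(z,z').$$
These functions have disjoint supports, $\int\varphi_i\,dw=0$, and $\sum_i\int\varphi_i^2\,dw=1$.

Below, $c$ is a small constant, $\lambda_j$ and $\xi_i$ are independent uniform signs, and $\sigma=\pm1$ indexes two priors. The *rough* member of $(f,g)$ is the one with index $a$, and the *smooth* member is the other.

In each construction, (8) will give $\theta=1/2+\sigma c'\varepsilon$ with $c'\asymp1$. It then suffices, by Le Cam's two-mixture argument, to make $d_H^2$ between the mixtures small. We apply Lemma 1 within independent blocks and add the distances. Each observation consists of the relevant process on the support of one bump, and $x_e$ is given by (7), up to a constant.

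**Parametric terms.** The choice $p=\omega=1$, $\mu=1/2\pm cn^{-1/2}$ gives $n^{-1/2}$. The choice $p=1$, $\mu=1/2+cU(v)$, $\omega=1\pm cm^{-1/2}U$ gives $m^{-1/2}$.

**The term $\varepsilon_1$.** Take $h\asymp\varepsilon_1^{1/s}$ and
$$u=0,\qquad f=ch^\alpha\sum_i\xi_i\varphi_i,\qquad g=\sigma ch^\beta\sum_i\xi_i\varphi_i .$$
Then $\tau=\theta=1/2+\sigma c^2h^s$. Each $i$ is a block, and both its observations must be open. Hence $d_H^2\lesssim c^4h^{-d}\cdot nh^{d+2\alpha}\cdot nh^{d+2\beta}\asymp c^4$.

**The term $\varepsilon_2$.** Take $h\asymp\varepsilon_2^{1/(\gamma+\delta)}$ and $u=ch^\gamma\sum_j\lambda_jU_j$. Let the smooth member be $c\chi(w)$ and the rough member be $\sigma ch^\delta\chi(w)\sum_j\lambda_jU_j$. This is allowed because $\delta\ge a$. Then $\theta=1/2+\sigma c^3h^{\gamma+\delta}$, and $d_H^2\lesssim c^4h^{-q}\cdot mh^{q+2\gamma}\cdot nh^{q+2\delta}\asymp c^4$.

**The term $\varepsilon_3$.** Write $\varepsilon=\varepsilon_3$. We may assume $m\varepsilon^2\ge1$. Let $t$ maximize (2). If $t=0$, then $\varepsilon_3\le\varepsilon_1$, so assume $t>0$. Take dyadic $h_1\asymp\varepsilon^t$ and $h_2\asymp\varepsilon^{y(t)}$. Then
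$$n^2m\,h_1^qh_2^d\,\varepsilon^2\asymp1,\qquad\varepsilon h_1^{-\gamma}\lesssim h_1^\delta. \tag{9}$$
In both cases below, $\tau-1/2$ is a sum of smooth bumps of width $h_1$ and height of order $c^2\varepsilon h_1^{-\gamma}$. By (9), it satisfies its smoothness constraint.

*Case $y(t)>t$.* Here $h_2/h_1\to0$ and $h_1^\gamma h_2^s\asymp\varepsilon$. We use two nested scales, as Kennedy et al. (2024) do for conditional effects. Take $U_j$ at scale $h_1$ and $\varphi_i$ at scale $h_2$. Let $\mathcal I_j$ index the $\varphi_i$ whose support meets that of $U_j(v)$. These bumps lie above the $j$th cube, and $|\mathcal I_j|\lesssim h_1^qh_2^{-d}$. Above that cube, set
$$u=ch_1^\gamma\lambda_jU_j,\qquad f=ch_2^\alpha\sum_{i\in\mathcal I_j}\xi_i\varphi_i,\qquad g=\sigma ch_2^\beta\lambda_jU_j\sum_{i\in\mathcal I_j}\xi_i\varphi_i .$$
Then $\theta=1/2+\sigma c^3h_1^\gamma h_2^s$. To recover $\sigma$ in block $j$, the sign $\lambda_j$ must be open, as must both $\xi_i$ and $\sigma\lambda_j\xi_i$ for some $i$. By (9),
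$$d_H^2\lesssim c^6h_2^{-d}\cdot mh_1^{q+2\gamma}\cdot n^2h_2^{2d+2s}\asymp c^6 .$$

*Case $y(t)\le t$.* Here we may take $h_1\le h_2/4$, and $h_1^{\gamma+a}h_2^b\asymp\varepsilon$. A block lies above a $v$-cube of side $h_2$. Let $\phi(v)$ be a rescaled smooth cutoff, supported in that cube and equal to one on the concentric cube of half the side. Tile this smaller cube with $N_1\asymp(h_2/h_1)^q$ bumps $U_j$. Take $N_2=h_2^{q-d}$ bumps $\chi_i$ at scale $h_2$. Set
$$u=ch_1^\gamma\sum_j\lambda_jU_j,\qquad\text{rough}=\sigma ch_1^a\sum_{j,i}\lambda_j\xi_iU_j\chi_i,\qquad\text{smooth}=ch_2^b\phi\sum_i\xi_i\chi_i .$$
Then $\theta=1/2+\sigma2^{-q}c^3h_1^{\gamma+a}h_2^b$. The observations on $\lambda_j$, $\sigma\lambda_j\xi_i$ and $\xi_i$ have, respectively,
$$x_1\asymp c^2mh_1^{q+2\gamma},\qquad x_2\asymp c^2nh_1^{q+2a}h_2^{d-q},\qquad x_3\asymp c^2nh_2^{d+2b}.$$
Regard them as edges $(o,j)$, $(j,i)$ and $(i,o')$ of a graph with two extra vertices $o,o'$. An edge set whose product is $\sigma$ has even degree at every $i$ and $j$, and an odd number of middle edges. Its only odd vertices are thus $o$ and $o'$, so it contains a path between them. The probability of an open path is at most
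$$N_1N_2x_1x_2x_3\sum_{k\ge0}(N_1N_2x_2^2)^k .$$
By (9), $N_1N_2x_2^2\asymp c^4h_1^{4a}/(m\varepsilon^2)$, which is at most $1/2$ for small $c$. Summing over the $h_2^{-q}$ blocks gives $d_H^2\lesssim c^6n^2mh_1^qh_2^d\varepsilon^2\asymp c^6$.

For small $c$, all these laws lie in $\mathcal P$ and all the distances are small. ∎

## C Proofs of Theorem 2 and Corollary 1

The bounds below use Hölder smoothness only within each orthant.

**Bias.** Put $\tau_k=\int(p-\Pi_kp)(g-\Pi_kg)\,dw$. We claim that
$$\|\Delta_j\tau_k\|_\infty\lesssim2^{-a(j\vee k)-bk}. \tag{10}$$
Rescale a cube of level $k$ to unit size. On it, the two residuals have $C^\alpha$ and $C^\beta$ norms $O(2^{-k\alpha})$ and $O(2^{-k\beta})$. Their product therefore has $C^a$ norm $O(2^{-ks})$. This proves (10) for $j\le k$. For $j>k$, it shows that on each cube of level $j-1$, $\tau_k$ is within $O(2^{-ks-(j-k)a})$ of a polynomial of degree at most $\ell$. Since $\Delta_j$ annihilates such piecewise polynomials, (10) follows.

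Now
$$T-B_\varepsilon=\Big\langle(I-\Pi_J)\omega,\ (I-\Pi_J)\int pg\,dw\Big\rangle+\sum_{j\le J}\langle\Delta_j\omega,\Delta_j\tau_{k_j}\rangle. \tag{11}$$
The first term is $O(2^{-J(\gamma+\delta)})=O(\varepsilon)$. Since $\|\Delta_j\omega\|_\infty\lesssim2^{-j\gamma}$, (3) and (10) bound the sum by $C\varepsilon\sum_j(1+e_j)^{-2}\lesssim\varepsilon$.

**Variance.** For a function $e$, we have $\operatorname{Var}\zeta_i(e)=\int e^2v_i$, where
$$v_1=\omega/m,\qquad v_2=(p-1/2)/n,\qquad v_3=1/(2n). \tag{12}$$
Write each $\zeta_i$ as its mean plus a centered measure. This gives seven uncorrelated centered terms, one for each nonempty set of centered arguments. The variance of each is the squared norm of its kernel, weighted by the corresponding $v_i$. The kernel is obtained by integrating the other arguments against their means.

The kernel of $\Pi_k$ in dimension $d$ has rows of norm $O(2^{kd/2})$, and that of $\Delta_j$ has rows of norm $O(2^{jq/2})$. These operators are also bounded on $L_2$ and $L_\infty$. We obtain the following bounds, up to constants.

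| Centered arguments | Norm of the kernel |
|---|---|
| $\zeta_1$ | $1+\sum_j\lVert\Delta_j\tau_{k_j}\rVert\lesssim1$ |
| $\zeta_2$ or $\zeta_3$ | $\sum_j2^{-j\gamma}\lesssim1$ |
| $(\zeta_1,\zeta_2)$ or $(\zeta_1,\zeta_3)$ | $\sum_j2^{jq/2}\lesssim\varepsilon^{-q/(2\gamma+2\delta)}$ |
| $(\zeta_2,\zeta_3)$ | $\sum_j2^{-j\gamma+k_jd/2}$ |
| all three | $\sum_j2^{(jq+k_jd)/2}$ |

By (3),
$$\varepsilon^{-y(j/E)}\le2^{k_j}\lesssim(1+e_j)^{2/b}\varepsilon^{-y(j/E)}. \tag{13}$$
As $y\le1/s$ and $e_j\le j$, the fourth row is $O(\varepsilon^{-d/(2s)})$.

If (2) has a unique maximizer $t$, then $t\in\{0,1/\bar s,1/(\gamma+\delta)\}$, so $e_j\le|j-tE|$. The objective decreases at least linearly away from $t$. Hence, for some $c>0$,
$$\|B_j\|\lesssim2^{(jq+k_jd)/2}\lesssim\varepsilon^{-D/2}2^{-c|j-tE|}, \tag{14}$$
and the last row is $O(\varepsilon^{-D/2})$. Without uniqueness, (13) gives the same bound times a power of $E$. This proves (4).

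**The rate.** Take $\varepsilon=\varepsilon_*$. Outside (5), a nonunique maximizer implies $D=d/s$ or $D=q/(\gamma+\delta)$. The last term of (4) is then an earlier term multiplied by $\Lambda/m$ or $\Lambda/n$. Both factors are bounded, since $n,m\ge\varepsilon_*^{-2}$. Theorem 2 follows. ∎

**Corollary 1.** Part (i) follows by comparing each term of $\varepsilon_*$ with $m^{-1/2}$.

For (ii), let $R_\psi$ be the minimax risk for $\psi$, and put $\varepsilon_0=n^{-1/2}+\varepsilon_1$ and $w_0=m/(n+m)$. Applying Theorem 2 with an arbitrarily large simulated uniform target sample estimates $\int\tau$ at rate $\varepsilon_0$. Since $\psi=(1-w_0)\int\tau+w_0\theta$, the triangle inequality gives $|R_\psi-w_0R|\lesssim\varepsilon_0$. The constructions with $\omega=1$ in Appendix B give $R_\psi\gtrsim\varepsilon_0$. Together these prove (ii). ∎

## D Proof of Theorem 3

Write $\varepsilon=\varepsilon_3$ and $h_0=\varepsilon^{1/\bar s}$. We use grids of side $h\asymp h_0$, with $1/h$ an even integer. A *cell* is a grid cube in $[0,1]^d$. A *column* consists of the $k=h^{q-d}$ cells above one $v$-cube. Since $n^2mh^{d+q}\varepsilon^2\asymp1$, Assumption 1 gives
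$$mh^q\to0,\qquad k(nh^d)^2\to0,\qquad h^{q/2}=o(\varepsilon). \tag{15}$$
The first limit uses $h^{-d}\lesssim\varepsilon^{-d/s}=o(n^2\varepsilon^2)$. The other two then use $m\varepsilon^2\to\infty$.

Define an amplitude and a noise level by
$$\Theta=Lh^{\bar s},\qquad\nu_h=\{2n\sqrt m\,Lh^{\bar s+(d+q)/2}\}^{-1}.$$
For every $h$, they satisfy
$$\Theta\,\kappa(z\nu_h)^r=\mathcal E_z. \tag{16}$$

We will use the following gluing property. If each $F_c$ is $\rho$-admissible, so is $\sum_ch^\rho F_c((x-x_c)/h)$, where $x_c$ ranges over the grid corners. Indeed, two points in different cubes are each within their mutual distance of their own cube's boundary, so the boundary condition controls the increment.

Clearly $\kappa>0$. Apply (11) and (14) with $\delta=a$, which leaves the maximizer in (2) unchanged. This gives $\operatorname{tr}\Gamma\lesssim t+t^{-D/2}\|\Gamma\|$ for all $\Gamma\in\mathcal G$ and $t\le1/2$. As $\mathcal G$ is bounded, optimizing over $t$ gives $\kappa<\infty$.

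### D.1 Lower Bound

**Step 1: a convenient near-maximizer.** Take a finite convex combination $\Gamma=\sum_lc_lU_l\otimes F_l\otimes G_l$ that nearly attains $\kappa$. Shrinking the supports slightly and mollifying, we may assume that its functions are smooth.

We may also assume $\int F_l\,dw=\int G_l\,dw=0$. To see this, tile the unit cube at scale $1/N$, with $N$ even. Independently in each column, draw $l$ with probabilities $c_l$, a uniform sign $\lambda$, and $k'=N^{d-q}$ signs $\xi_i$ that are uniform subject to summing to zero. Glue the functions $(\lambda U_l,\xi_iF_l,\lambda\xi_iG_l)$. The resulting triples are admissible and have the required zero integrals. Their mean tensor $\Gamma'$ satisfies
$$\operatorname{tr}\Gamma'=N^{-\bar s}\operatorname{tr}\Gamma,\qquad\|\Gamma'\|^2=N^{-2\bar s-d-q}\frac{k'}{k'-1}\|\Gamma\|^2,$$
because $\mathbb E\xi_i\xi_{i'}=-1/(k'-1)$ for $i\ne i'$. The ratio defining $\kappa$ is thus preserved as $N\to\infty$.

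Fix such a $\Gamma$ with $\operatorname{tr}\Gamma\ge(1-\eta)\kappa\|\Gamma\|^r$, and choose $h$ so that $\|\Gamma\|/\nu_h\to z$. By (16),
$$\Theta\operatorname{tr}\Gamma\ge(1-\eta-o(1))\,\mathcal E_z. \tag{17}$$

**Step 2: priors.** Fix $\vartheta\in[-1,1]$. Independently in each column, draw $l$, a uniform sign $\lambda$, a sign $\sigma$ with mean $\vartheta$, and independent uniform signs $\xi_i$ for its cells. Define $u,f,g$ by placing rescaled copies of
$$L_\omega h^\gamma\lambda U_l,\qquad L_ph^\alpha\xi_iF_l,\qquad L_\mu h^\beta\sigma\lambda\xi_iG_l .$$
Use $\omega=1+u-\bar u$, where $\bar u=\int u$. By gluing, and since $[\tau]_\delta\lesssim h^{s-\delta}\to0$, these laws eventually lie in $\mathcal P$.

We have $m\mathbb E\bar u^2\lesssim mh^q\to0$. Omitting $\bar u$ from the Poisson intensity therefore changes the data law by $o(1)$ in total variation, and we omit it below. Also, $\int fg=O_{\mathbb P}(h^{q/2})=o_{\mathbb P}(\varepsilon)$. By (8) and the law of large numbers,
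$$\theta=\tfrac12+\Theta\operatorname{tr}\Gamma\,\{\vartheta+o_{\mathbb P}(1)\}. \tag{18}$$

**Step 3: the limit experiment.** Work in one column, with likelihood ratios taken relative to the base law. Given $l$, write the target likelihood ratio as $S_l+\lambda T_l$. Write the source likelihood ratio, averaged over the $\xi_i$, as $S_l'+\sigma\lambda T_l'$. The mixture likelihood ratio is then $\mathcal S+\vartheta\mathcal T$, where
$$\mathcal S=\sum_lc_lS_lS_l',\qquad\mathcal T=\sum_lc_lT_lT_l'.$$
Relative to $\vartheta=0$, it is $1+\vartheta Z$, with $Z=\mathcal T/\mathcal S\in[-1,1]$.

A cell with at most one source observation contributes the factor one. Let $N^*$ count the target observations in the column, together with the source observations in cells containing at least two. By (15), $\mathbb Ee^{N^*}$ is bounded under the base law and under all the alternatives. Each of the log likelihood ratios above is at most $Ch^{a\wedge\gamma}(1+N^*)$ in absolute value. Hence, outside an event of probability $o(h^q)$, we have $\mathcal S=1+o(1)$ and $Z=o(1)$ uniformly. This gives Lindeberg's condition for the $h^{-q}$ columns, and
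$$\mathbb E_{\vartheta=0}Z^2\le(1+o(1))\,\mathbb E_{\rm base}\mathcal T^2+o(h^q).$$

For a pair $l,l'$, put
$$y_1=mL_\omega^2h^{q+2\gamma}\langle U_l,U_{l'}\rangle,\quad y_2=2nL_p^2h^{d+2\alpha}\langle F_l,F_{l'}\rangle,\quad y_3=2nL_\mu^2h^{d+2\beta}\langle G_l,G_{l'}\rangle .$$
The inner product formula of Appendix A.1 gives
$$\mathbb E_{\rm base}T_lT_{l'}=\sinh y_1,\qquad\mathbb E_{\rm base}T_l'T_{l'}'=\tfrac12\{\cosh^k(y_2+y_3)-\cosh^k(y_2-y_3)\}.$$
By (15), their product is $(1+o(1))ky_1y_2y_3$. Summing over $l,l'$ yields
$$h^{-q}\,\mathbb E_{\rm base}\mathcal T^2=\|\Gamma\|^2/\nu_h^2+o(1)\to z^2 .$$
Expand $\sum\log(1+\vartheta Z)$ over the columns and apply the central limit theorem. Along subsequences, the experiments converge to a Gaussian shift in $\vartheta$ with information at most $z^2$.

**Step 4: conclusions.** Every test of $\vartheta=1$ against $\vartheta=-1$ has maximal error at least $\Phi(-z)-o(1)$. Apply this to the sign of $\hat\theta-1/2$. By (17) and (18), $\liminf R_{z'}/\mathcal E_z\ge1-\eta$ for every $z'>z$. Letting $\eta\downarrow0$ and $z\uparrow z'$ proves the lower bound in (i).

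For (iii), clip $(\hat\theta-1/2)/(\Theta\operatorname{tr}\Gamma)$ to $[-1,1]$. Its subsequential limits in law, for finitely many $\vartheta$, are the laws of a randomized estimator in the limit experiment (van der Vaart, 1998, Theorem 9.3). The minimax squared risk for $\vartheta\in[-1,1]$ from a $N(\vartheta,z^{-2})$ observation is at least $0.8/(1+z^2)$ (Donoho, Liu and MacGibbon, 1990). Taking increasingly fine finite sets of $\vartheta$ gives
$$R^2\ge(0.8-o(1))\frac{z^{2r}}{1+z^2}\,\mathcal E_1^2.$$
The choice $z^2=r/(1-r)$ proves the lower bound in (iii).

### D.2 Upper Bound

Fix a small $\eta>0$. We choose, in order, the filter length $N$, two cutoff functions, the limit of $h/h_0$, and a kernel. None of these depends on $n$ or $m$. For a trilinear form $B$, write $B^H(\omega,p,g)=B(H\omega,Hp,Hg)$, with $H$ from Lemma 2.

**Step 1: $T-T^H$ can be estimated with small error.** Let $B=B_{\eta\varepsilon}$, and use $(B-B^H)(\zeta_1,\zeta_2,\zeta_3)$.

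By (11), $|T-B|\lesssim\eta\varepsilon$. For $T^H-B^H$, the sum in (11) obeys the same bound, uniformly in $N$, by Lemma 2(iii). That lemma also gives $[\int Hp\,Hg\,dw]_a\le C_Nh_0^b$ on each orthant. The first term of (11) is therefore at most $C_N2^{-J(\gamma+a)}h_0^b$. This is $o(\varepsilon)$, because $\delta<s$ implies $2^{-J}=o(h_0)$.

The six variance terms with at most two centered arguments are $o(\varepsilon^2)$, by Appendix C, Lemma 2 and Assumption 1. The remaining term is at most $C\varepsilon^{2+D}\|B-B^H\|^2$. We claim that
$$\lim_{N\to\infty}\limsup_{n,m}\ \varepsilon^{D/2}\|B-B^H\|=0. \tag{19}$$
By (14), the levels with $|j-\log_2(1/h_0)|>J_0$ contribute arbitrarily little when $J_0$ is large, uniformly in $N$. At each remaining level, (13) shows that the kernel of $B_j$, as a function of any one argument, is supported in a ball of radius $C_{J_0,\eta}h_0$. Telescope $B_j-B_j^H$ into three terms, each with $M$ applied to one argument. Lemma 2(i) then bounds its norm by $C_{J_0,\eta}2^{-Nq/2}\|B_j\|$. This proves (19).

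Fix $N$ so large that this estimator has root mean squared error $O(\eta\varepsilon)$, and that $C/N\le\eta/2$ in Lemma 2.

**Step 2: $T^H$ is nearly a trace.** Choose smooth cutoffs $\phi_0$ and $\phi$, with values in $[0,1]$ and compact support in $(0,1)^q$ and $(0,1)^d$. For the cell with corner $x_c=(v_c,w_c)$, put
$$U_c(v)=\frac{\phi_0(v)H\omega(v_c+hv)}{(1+\eta)L_\omega h^\gamma},\quad F_c(x)=\frac{\phi(x)Hp(x_c+hx)}{(1+\eta)L_ph^\alpha},\quad G_c(x)=\frac{\phi(x)Hg(x_c+hx)}{(1+\eta)L_\mu h^\beta}.$$
Let $\Gamma_n=h^d\sum_cU_c\otimes F_c\otimes G_c$ and $\Theta'=(1+\eta)^3\Theta$. By Lemma 2(iii),
$$|T^H-\Theta'\operatorname{tr}\Gamma_n|\le C_N\varepsilon\int(1-\phi_0\phi^2).$$
Choose the cutoffs so that this is at most $\eta\varepsilon$.

Now let $h/h_0\to C_2$, with $C_2$ large. The function $Hp(x_c+h\,\cdot)/(L_ph^\alpha)$ has seminorm at most $1+\eta/2$. Its derivatives of orders $0,\dots,\lfloor\alpha\rfloor$ tend uniformly to zero as $C_2\to\infty$. By Leibniz's rule, $F_c$ is therefore admissible for large $C_2$. The same holds for $U_c$ and $G_c$, so $\Gamma_n\in\mathcal G$. Enlarging $C_2$ also ensures that the filter, evaluated on the support of a cutoff, uses only points in the same grid cube.

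**Step 3: the kernel.** Let $t=z\lim\nu_h$. By concavity, for all $\Gamma\in\mathcal G$,
$$\operatorname{tr}\Gamma\le\kappa\|\Gamma\|^r\le(1-r)\kappa t^r+r\kappa t^{r-1}\|\Gamma\|.$$
The function $\operatorname{tr}\Gamma-\langle K,\Gamma\rangle$ is affine in each argument, and is weakly continuous in $K$ on the weakly compact ball of radius $r\kappa t^{r-1}$. Fan's (1953) minimax theorem therefore allows the minimum over $K$ and the supremum over $\Gamma$ to be exchanged. Since $\mathcal G=-\mathcal G$, there is a $K$ with
$$\|K\|\le r\kappa t^{r-1},\qquad\sup_{\mathcal G}|\operatorname{tr}\Gamma-\langle K,\Gamma\rangle|\le(1-r)\kappa t^r. \tag{20}$$
At the cost of a factor $1+\eta$ in both bounds, we may take $K$ to be a finite sum of products of bounded functions.

Let $\hat T$ be the trilinear form $\Theta'\langle K,\Gamma_n\rangle$, evaluated at $(\zeta_1,\zeta_2,\zeta_3)$. By (16) and (20), its bias for $T^H$ is at most $(1-r+O(\eta))\mathcal E_z$.

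**Step 4: variance and normality.** The kernel of $\hat T$ is $O(h^{-d-q})$. It vanishes unless $x$ and $x'$ lie in one cell and $v$ lies below that cell. The terms with at most two centered arguments therefore have variance
$$O\Big(\frac1n+\frac1m+\frac{h^{-d}}{n^2}+\frac{h^{-q}}{nm}\Big)=o(\varepsilon^2).$$

In the fully centered term, different cells are uncorrelated. By equicontinuity and (1), the average over cells of the product of the densities in (12) is, uniformly over $\mathcal P$,
$$\frac{1+o(1)}{2n^2m}\int\omega\,(p-\tfrac12)=\frac{1+o(1)}{4n^2m}.$$
By Lemma 2(ii), the standard deviation of this term is thus at most
$$(1+o(1))\,\Theta'\nu_h\|K\|\le(1+O(\eta))\,r\mathcal E_z/z .$$

The term is a sum of independent contributions from the columns. Each contribution is a fixed finite sum of expressions $O(\varepsilon^2)Z_1\sum_{i\le k}Z_{2i}Z_{3i}$. Within each expression, the factors are independent centered Poisson integrals of bounded functions. By (15),
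$$\mathbb EZ_1^4\lesssim mh^q,\qquad\mathbb E\Big(\sum_iZ_{2i}Z_{3i}\Big)^4\lesssim k(nh^d)^2 .$$
The fourth moments of the contributions therefore sum to $O(\varepsilon^8n^2mh^{d+q})=O(\varepsilon^6)$. By Lyapunov's theorem, along any sequence of laws in $\mathcal P$, every subsequential limit of the term divided by $\varepsilon$ is a centered normal law, possibly degenerate.

**Step 5: conclusions.** Put
$$\hat\theta=\tfrac12+(B-B^H)(\zeta_1,\zeta_2,\zeta_3)+\hat T,$$
and let $\eta\to0$ sufficiently slowly. Uniformly over $\mathcal P$, the error $(\hat\theta-\theta)/\mathcal E_z$ has absolute mean at most $1-r+o(1)$ and standard deviation at most $r/z+o(1)$, and its subsequential limits are normal.

Each tail beyond any fixed number greater than one thus has limiting probability strictly below $\Phi(-z)$. This proves (i).

For such normal laws, the probability outside $[-1,1]$ is largest at the extreme mean and variance. There it equals $\Phi(-z)+\Phi(-z(2-r)/r)$. Since $r\le1/3$, this proves (ii).

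Finally, the mean squared error is at most $\{(1-r)^2+r^2/z^2+o(1)\}z^{2r}\mathcal E_1^2$. At $z^2=r/(1-r)$ this equals $\{r^r(1-r)^{1-r}+o(1)\}\mathcal E_1^2$, which proves (iii). ∎
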